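# Local differential privacy: sharp rates for Besov density estimation at every privacy level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on $[0,1]$ from $n$ observations released under $\alpha$-local differential privacy. The loss is $\|\cdot\|_r^r$ with $1\le r<\infty$, and the density lies in a periodic Besov ellipsoid $B^s_{pq}$ with $s>1/p$. The bounds of Butucea, Dubois, Kroll and Saumard agree up to logarithms for bounded $\alpha$, and differ by a power of $n$ when $\alpha\asymp\log n$. We determine the minimax risk up to constants, uniformly in $\alpha>0$, once $n$ and $N=n(e^\alpha+e^{-\alpha}-2)$ are large. We do so for non-interactive and for sequentially interactive mechanisms, including at both elbows. At the elbow $p=r/(s+1)$, interaction improves the private term of the rate even when the smoothness is known. Given upper bounds on $s$ and on the density, non-interactive adaptation replaces $N$ by $N/\log N$, and this is unavoidable for most values of $s$. Given the same bounds, every non-interactive mechanism is dominated up to constants by a member of an explicit family, and an interactive mechanism adapts without loss over $p\le r/(s+1)$.

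## 1. Introduction

### 1.1. Statistical model

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$, which we view as a circle. We fix a periodized Daubechies basis [14, Section 4.3.4] and use two of its properties.

- The functions $1$ and $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, form an orthonormal basis of $\mathbb L^2$. For each $j$, the functions $\phi_{jk}$ form an orthonormal basis of the span of $1$ and of the wavelets of levels below $j$.
- For some $B\ge1$, $\psi_{jk}$ vanishes outside an arc $\Delta_{jk}$ that contains $k2^{-j}$ and has length at most $B2^{-j}$. Moreover, $\sum_k|g_{jk}|\le B2^{j/2}$ and $\|g_{jk}\|_1\le B2^{-j/2}$ for $g\in\{\phi,\psi\}$.

Write $\beta_{jk}=\langle f,\psi_{jk}\rangle$ and $c_j=2^{j(s+1/2-1/p)}\|\beta_j\|_p$. We consider the class
$$\mathcal D=\mathcal D^s_{pq}(L)=\Big\{f:\ 0\le f\le M,\ \int f=1,\ \|(c_j)_{j\ge0}\|_q\le L\Big\}.$$
The numbers $1\le r<\infty$, $M\ge2$ and $\bar s>0$ are fixed and known. Throughout,
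$$1\le p,q\le\infty,\qquad 1/p<s\le\bar s,\qquad L>0. \tag{1}$$
Since $s>1/p$, the constraint $f\le M$ is automatic for $M$ large enough.

### 1.2. Local differential privacy

The $i$-th user publishes $Z_i\sim Q_i(\cdot\mid X_i,Z_1,\dots,Z_{i-1})$, with values in a standard Borel space. The mechanism $Q=(Q_i)_i$ is $\alpha$-locally differentially private ($\alpha$-LDP) if
$$Q_i(\cdot\mid y,z_1,\dots,z_{i-1})\le e^\alpha\,Q_i(\cdot\mid y',z_1,\dots,z_{i-1})$$
for all values of the arguments. Such mechanisms are called *sequentially interactive* (SI). They are *non-interactive* (NI) if no $Q_i$ depends on earlier outputs. We put
$$\Gamma=\frac{(e^\alpha-1)^2}{e^\alpha},\qquad N=n\Gamma,\qquad \ell=\log N.$$
Thus $N\asymp n\alpha^2$ for $\alpha\le1$, and $N\asymp ne^\alpha$ for $\alpha\ge1$.

### 1.3. Classical and private minimax risks

Let
$$R(Q,\hat f)=\sup_{f\in\mathcal D}E_{f,Q}\|\hat f-f\|_r^r,\qquad R(Q)=\inf_{\hat f}R(Q,\hat f).$$
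We denote by $R^{\rm SI}$ and $R^{\rm NI}$ the infima of $R(Q)$ over the two classes of $\alpha$-LDP mechanisms.

Set $s'=s-1/p+1/r$. For $\kappa\in\{1/2,1\}$, put $p_\kappa=r\kappa/(s+\kappa)$ and
$$\rho_\kappa(x)=\begin{cases}x^{-\frac{rs}{2s+2\kappa}},&p>p_\kappa\quad\text{(dense zone)},\\[3pt]\big(\frac{\log x}{x}\big)^{\frac{r-p}{2}}(\log x)^{(1-p/q)_+},&p=p_\kappa\quad\text{(elbow)},\\[3pt]\big(\frac{\log x}{x}\big)^{\frac{rs'}{2(s-1/p)+2\kappa}},&p<p_\kappa\quad\text{(sparse zone)}.\end{cases}$$
The classical rate is $\rho_{1/2}(n)$, with its elbow at $p_{1/2}=r/(2s+1)$. The private rate $\rho_1$ has its elbow at $p_1=r/(s+1)$.

Constants in $\lesssim$ and $\asymp$ may depend on $r,M,\bar s$, the basis and the parameters in (1). They never depend on $n$, $\alpha$ or the mechanism. All risk bounds are asserted for $n\wedge N$ above a threshold with the same dependence.

### 1.4. Bibliography and goals

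Duchi, Jordan and Wainwright [13] found the private $\mathbb L^2$ rate over Sobolev classes for bounded $\alpha$. Butucea, Dubois, Kroll and Saumard [5] treated Besov ellipsoids and $\mathbb L^r$ risks. Their non-interactive adaptive procedure attains $\rho_{1/2}(n)\vee\rho_1(n\alpha^2)$ up to a power of $\log n$. Their lower bound involves $n(e^\alpha-1)^2$ instead of $n\alpha^2$.

Cai, Chakraborty and Vuursteen [7] showed that one-shot adaptation replaces $n\alpha^2$ by $n\alpha^2/\log n$ when $r=2$ and $p\ge2$, and also treated pointwise risk. Their integrated-risk result lies in the dense homogeneous zone $p\ge r$. Liu, Chang and Hu [15] found exact logarithms for critical integral probability metrics when $\alpha\le1$. There, resolution levels share an information budget and interaction does not help. Interaction does help for the quadratic functional [6].

For large $\alpha$, discrete distributions are studied in [18, 8]. The factor $\Gamma$ appears in the contraction inequalities and lower bounds of Asoodeh and Zhang [3]. Acharya, Canonne, Singh and Tyagi [2] obtained Besov rates up to logarithms under communication constraints. The classical rates, and the additional logarithm at an elbow, go back to [11, 12].

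Our goals, under (1), are to close the gap in $\alpha$, to identify the logarithms in all zones, and to find the price of non-interactive adaptation over the whole scale.

## 2. Results

### 2.1. Optimality

**Theorem 1.** *Assume (1). Uniformly in $\alpha\in(0,\infty)$, for $n\wedge N$ large,*
$$R^{\rm SI}\asymp\rho_{1/2}(n)\vee\rho_1(N),$$
$$R^{\rm NI}\asymp\begin{cases}\rho_{1/2}(n)\vee\rho_1(N),&p\ne r/(s+1),\\ \rho_{1/2}(n)\vee\rho_1(N/\log N),&p=r/(s+1).\end{cases}$$

For $p>r/(s+1)$, the classical rate is therefore attainable if and only if
$$\alpha\ge\frac{\log n}{2s+1}-O(1).$$
The upper bound of [5] reaches it only when $\alpha$ grows like a power of $n$.

For bounded $\alpha$ and $p=r/(s+1)$, Theorem 1 gives $R^{\rm NI}/R^{\rm SI}\asymp(\log N)^{(r-p)/2}$. For instance, when $(s,p,q,r)=(2,1,1,3)$, the two risks are of order $(\log N)^2/N$ and $(\log N)/N$.

### 2.2. Privacy mechanism

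If $\Gamma>n$, we first lower $\alpha$ until $\Gamma=n$, and define the procedures below with this new value. This preserves $\alpha$-LDP. We may thus assume $\Gamma\le n$ in the constructions.

**A basic channel.** The following is a signed version of optimized unary encoding [17]. Let $v=(v_k)_k$ be a measurable map from $[0,1]$ into a finite-dimensional $\ell_1$ unit ball. Put $\omega=(1-e^{-\alpha})/2$, and define laws $\nu,\nu_{+1},\nu_{-1}$ on $\{-1,0,1\}$ by
$$\nu(\pm1)=\frac1{e^\alpha+1},\qquad \nu_\epsilon(z)=\frac{1+e^{-\alpha}}2\,e^{\alpha\mathbf 1\{z=\epsilon\}}\,\nu(z).$$
Given $X=y$, the user selects the index $k$ with probability $|v_k(y)|$, and no index with the remaining probability. The selected coordinate is drawn from $\nu_{\operatorname{sign}v_k(y)}$, and all others are drawn independently from $\nu$. The output $G$ is this vector divided by $\omega$.

**Proposition 1.** *The channel is $\alpha$-LDP and $E[G\mid X]=v(X)$. If $\|\lambda\|_\infty\le\omega$, then*
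$$E\exp\langle\lambda,G-Ev(X)\rangle\le\exp\Big\{\sum_k\lambda_k^2\Big(\frac{16}{\Gamma}+4E|v_k(X)|\Big)\Big\}.$$

Call a finite family $(g_k)$ of wavelets or scaling functions, of levels $j(k)$, *compatible* if the functions $v_k=g_k/(B2^{j(k)/2})$ satisfy $\sum_k|v_k|\le1$. Each of the families $(\phi_{jk})_k$ and $(\psi_{jk})_k$ is compatible.

A group of users *measures* a compatible family by applying the channel to this $v$. The group average of $B2^{j(k)/2}G_k$ is an unbiased estimate of $\langle f,g_k\rangle$. An empty group returns zero.

**Allocation of users.** As in [2, 10], users are divided among resolution levels. Let $J$ be the largest integer with $2^J\le\sqrt N/\ell^2$, and let
$$j_1=J\wedge\lfloor\log_2(1\vee\Gamma)\rfloor.$$
Levels $j<j_1$ are called *low*, and levels $j_1\le j<J$ are called *high*.

An *allocation* is a nonnegative sequence $a=(a_i)_{i\ge0}$ with sum at most one. For $0\le j<J$, it defines the weights
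$$w_j=\frac18\Big(\frac1J+\sum_{i\ge0}\frac{a_i}{(1+|i-j|)^2}\Big).$$
They satisfy
$$\sum_jw_j\le\frac12,\qquad w_j\ge\frac{a_j}8\vee\frac1{8J},\qquad w_j\ge\frac{w_i}{(1+|i-j|)^2}. \tag{2}$$

In the mechanism $Q^a$, each user independently draws and publishes a label. The label is the high level $j$ with probability $w_j$, and is "low" otherwise.

- Users with label $j$ measure $(\psi_{jk})_k$. This gives estimates $Y_{jk}$ of $\beta_{jk}$.
- Users with label "low" measure $(\phi_{j_1k})_k$. The orthogonal wavelet transform of their estimates gives $Y_{jk}$ for all low levels.

The mechanism $Q^a$ is $\alpha$-LDP and non-interactive, and all users apply the same kernel.

### 2.3. Thresholded estimator

Let $C_M=4B^2(16+8M)$, and put
$$\sigma_j^2=\frac{C_M}n\quad(j\text{ low}),\qquad\sigma_j^2=\frac{C_M2^j}{Nw_j}\quad(j\text{ high}). \tag{3}$$
Let $j_0$ be the largest integer with $2^{j_0}\le N^{1/(4\bar s+4)}$. Define $A>0$ by $A^2/4=2+(4\bar s+4)(r+1)$.

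For $j<j_0$, set $\hat\beta_j=Y_j$. For $j_0\le j<J$, we use a step-up rule of the kind studied in [1]. Write $|Y_j|_{(m)}$ for the $m$-th largest absolute coordinate, and put
$$t_{jm}=A\sigma_j\sqrt{\log(e2^j/m)},\qquad\hat m_j=\max\{m:|Y_j|_{(m)}\ge4t_{jm}\},$$
with $\max\emptyset=0$. The vector $\hat\beta_j$ keeps the $\hat m_j$ coordinates of $Y_j$ that are largest in absolute value, and sets the others to zero. The estimator $\hat f^a$ is $1+\sum_{j<J}\sum_k\hat\beta_{jk}\psi_{jk}$, clipped to $[0,M]$.

For $p\ne p_\kappa$, define the balancing level
$$j^*_\kappa(x)=\Big\lfloor\frac{\log_2x}{2s+2\kappa}\Big\rfloor\ \text{ if }p>p_\kappa,\qquad j^*_\kappa(x)=\Big\lfloor\frac{\log_2(x/\log x)}{2(s-1/p)+2\kappa}\Big\rfloor\ \text{ if }p<p_\kappa.$$
Since $s>1/p$, we have $j_1^*(x)<J$ for $N/(16J)\le x\le N$ and $N$ large.

**Proposition 2.** *Assume (1) and $\Gamma\le n$. The following bounds hold uniformly over allocations $a$.*

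1. *$R(Q^a,\hat f^a)\lesssim\rho_{1/2}(n)\vee\rho_1(N/\ell)$.*
2. *If $p\ne p_1$ and $x\in[N/(16J),N]$ satisfies $Nw_{j_1^*(x)}\ge x/8$, then $R(Q^a,\hat f^a)\lesssim\rho_{1/2}(n)\vee\rho_1(x)$.*

Up to constants, no other non-interactive mechanism needs to be considered.

**Theorem 2.** *For every $\alpha>0$ and every non-interactive $\alpha$-LDP mechanism $Q$, there is an allocation $a$, independent of $(s,p,q,L)$, such that*
$$R(Q^a,\hat f^a)\lesssim R(Q)$$
*for all parameters satisfying (1) and $n\wedge N$ large.*

### 2.4. Adaptive results

The choice $a=0$ gives equal weights. The resulting pair $(Q^0,\hat f^0)$ does not use $(s,p,q,L)$.

**Theorem 3.** *Let $\alpha>0$ and let $n\wedge N$ be large.*

1. *For all parameters satisfying (1),*
$$R(Q^0,\hat f^0)\lesssim\rho_{1/2}(n)\vee\rho_1(N/\log N).$$
2. *Fix $p,q,L$, a compact interval $I\subset(1/p,\bar s]$ and $\varepsilon>0$. There is $c>0$ such that every non-interactive $\alpha$-LDP mechanism satisfies*
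$$R(Q)\ge c\,\big(\rho_{1/2}(n)\vee\rho_1(N/\log N)\big)$$
*for all $s\in I$ outside a set of Lebesgue measure at most $\varepsilon$. The exceptional set may depend on $Q,n,\alpha$. The constant $c$ and the threshold for $n\wedge N$ may depend on $I$ and $\varepsilon$.*

In part 2 the estimator is allowed to know $s$, so the loss is caused by the mechanism alone.

**An interactive mechanism.** To remove this loss at the elbow and in the sparse zone, we test coefficients repeatedly, starting from the finest ones. This combines sequential elimination [16] with the fact, familiar from tree approximation [9], that keeping the ancestors of large coefficients costs little. We describe the procedure for $2n$ users; halving the sample changes only constants.

The first $n$ users run $Q^0$, which provides $Y_{jk}$ and $\sigma_j$. The others form $2J$ batches of size $\lfloor n/(2J)\rfloor$, one for each round.

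A *node* is a pair $v=(j,k)$ with $j$ high, and we write $\sigma_v=\sigma_j$. We write $u\prec v$ if $u$ has a strictly finer level than $v$ and $\Delta_u\cap\Delta_v\ne\emptyset$. Initially all nodes are alive. An alive node $v$ is *exposed* if no node $u\prec v$ is alive. Each round has two steps.

1. A new batch measures the wavelets of all currently exposed nodes.
2. Each of these nodes $v$ is deleted if the mean of all its measurements in the rounds so far has absolute value at most $2K\sigma_v$.

Here $K=K(B,r)\ge1$ is a large constant. Exposed nodes of different levels have disjoint arcs, so the measured family is compatible. The mechanism $\tilde Q$ thus defined is sequentially interactive and $\alpha$-LDP.

The estimator $\tilde f$ uses $\hat\beta_j$ at low levels. At high levels it uses $Y_v$ for surviving nodes and zero for deleted nodes. It is again clipped to $[0,M]$.

**Theorem 4.** *The pair $(\tilde Q,\tilde f)$ uses $O(\log N)$ rounds and does not depend on $(s,p,q,L)$. For every $\alpha>0$, all parameters satisfying (1) with $p\le r/(s+1)$, and $n\wedge N$ large,*
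$$R(\tilde Q,\tilde f)\lesssim\rho_{1/2}(n)\vee\rho_1(N).$$

### 2.5. Connection to inverse problems

It was observed in [5] that the private rates resemble those of an inverse problem of degree $1/2$. Formula (3) and Theorem 2 refine this picture. The problem is direct up to frequency $\Gamma$, and ill-posed of degree $1/2$ beyond it. Without interaction, the ill-posed levels must also share the budget $\sum_jw_j\le1/2$. This costs a logarithm when about $\log N$ levels matter, either because $s$ is unknown or because $p=r/(s+1)$.

We do not treat interactive adaptation for $p>r/(s+1)$, the cases $s\le1/p$ and $r=\infty$, or protocols in which a user speaks more than once.

## Appendix A. Lower bounds

We first record three consequences of the wavelet properties. For $1\le u\le\infty$, Hölder's inequality gives
$$\Big\|\sum_k\theta_k\psi_{jk}\Big\|_u\le B2^{j(1/2-1/u)}\|\theta\|_u,\qquad2^{j(1/2-1/u)}\|(\langle g,\psi_{jk}\rangle)_k\|_u\le B\|g\|_u. \tag{4}$$
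For $r\ge2$, Riesz–Thorin interpolation between Bessel's inequality and the bound $2^{j/2}|\langle g,\psi_{jk}\rangle|\le B\|g\|_\infty$ gives
$$\sum_{j,k}2^{j(r/2-1)}|\langle g,\psi_{jk}\rangle|^r\le B^r\|g\|_r^r. \tag{5}$$

### A.1. Information carried by a mechanism

Let $\mathsf K$ be a single $\alpha$-LDP kernel, and let $\mathsf Kg$ be its output law under the density $g$. Put $\mu=\mathsf K1$, and let $h(z,y)$ be a jointly measurable density of $\mathsf K(\cdot\mid y)$ with respect to $\mu$. Define
$$I(j,k)=\int\Big(\int h(z,y)\psi_{jk}(y)\,dy\Big)^2\mu(dz).$$
Inequalities of the following type are known [3, 4]. We prove the form that we need.

**Lemma A.1.** *We have $I(j,k)\le1\wedge B^2\Gamma2^{-j}$ and $\sum_{j,k}I(j,k)\le\Gamma/4$. If $g\ge1/2$ and $g+t\psi_{jk}$ are densities, then*
$$\mathrm{KL}\big(\mathsf K(g+t\psi_{jk}),\mathsf Kg\big)\le2t^2I(j,k).$$

*Proof.* A variable with mean one and values in $[b_-,b_+]$ has variance at most $(b_+-1)(1-b_-)$.

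By privacy and Fubini's theorem, for almost every $z$ the function $h(z,\cdot)$ has mean one and essential range in some interval $[b,e^\alpha b]$. Its variance is at most $(e^\alpha b-1)(1-b)\le\Gamma/4$. Bessel's inequality gives the bound on the sum.

For each $y$, the function $h(\cdot,y)$ has $\mu$-mean one and essential range in $[e^{-\alpha},e^\alpha]$. Its variance is therefore at most $\Gamma$. Since $\int\psi_{jk}=0$, Cauchy–Schwarz yields
$$I(j,k)\le\|\psi_{jk}\|_1\iint(h-1)^2|\psi_{jk}|\,dy\,d\mu\le\Gamma\|\psi_{jk}\|_1^2\le B^2\Gamma2^{-j}.$$
Jensen's inequality gives $I(j,k)\le\iint h\psi_{jk}^2\,dy\,d\mu=1$. The last assertion follows from $\mathrm{KL}\le\chi^2$ and $\int h(z,y)g(y)\,dy\ge1/2$. ∎

Let $P_g^Q$ be the law of $(Z_1,\dots,Z_n)$ under $g$. Call level $j$ *$(\kappa,x)$-poor* if, for at least half of the indices $k$,
$$\mathrm{KL}(P^Q_{g+t\psi_{jk}},P^Q_g)\le t^2x\,2^{-(2\kappa-1)j}$$
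whenever $g\ge1/2$ and $g+t\psi_{jk}$ are densities.

**Lemma A.2.** *For an SI mechanism, every level is $(1/2,2n)$-poor and $(1,2B^2N)$-poor. For an NI mechanism $Q$, there is an allocation $a=a(Q)$ such that every level $j$ is $(1,a_jN)$-poor.*

*Proof.* Apply Lemma A.1 conditionally on the past, and use the chain rule for KL. This proves the first assertion.

In the NI case, let $I_i(j,k)$ correspond to $Q_i$, and put $a_j=(4/N)\sum_i\sum_kI_i(j,k)$. Then $\sum_ja_j\le1$. By Markov's inequality, $\sum_iI_i(j,k)\le a_jN2^{-j}/2$ for at least half of the indices $k$. The KL bound of Lemma A.1 concludes. ∎

### A.2. From poor levels to risk

If $p=p_\kappa$, then $\kappa r=p(s+\kappa)>1$ and $r\ge p(s+1)>2$. In this case fix
$$\frac p{2\kappa r}<\theta_1<\theta_2<\frac p{2(\kappa r-1)},$$
and let $\mathcal W(x)=\{j:x^{\theta_1}\le2^j\le x^{\theta_2}\}$. Note that $|\mathcal W(x)|\asymp\log x$.

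**Lemma A.3.** *Fix $C_0\ge1$ and let $x$ be large. If $p\ne p_\kappa$, suppose that $j^*_\kappa(x)$ is $(\kappa,C_0x)$-poor. If $p=p_\kappa$, suppose that at least half of the levels in $\mathcal W(x)$ are. Then $R(Q)\gtrsim\rho_\kappa(x)$, with a constant depending also on $C_0$. The bound is uniform over those $s$ in a compact subset of $(1/p,\bar s]$ for which $p\ne p_\kappa$.*

*Proof.* Let $\mathcal J$ be a finite set of $(\kappa,C_0x)$-poor levels, with $|\mathcal J|=1$ or $r\ge2$. Suppose that integers $m_j\ge1$ and numbers $\tau_j>0$ satisfy
$$D_j:=\lfloor2^{j-1}/m_j\rfloor\ge4,\qquad C_0\tau_j^2x2^{-(2\kappa-1)j}\le\tfrac14\log D_j, \tag{6}$$
$$\big\|(2^{j(s+1/2-1/p)}m_j^{1/p}\tau_j)_{j\in\mathcal J}\big\|_q\le L\wedge\frac{1-2^{-(s-1/p)}}{2B}. \tag{7}$$
At each level $j\in\mathcal J$, form $m_j$ disjoint blocks of $D_j$ indices that satisfy the KL bound. Independently in each block, choose an index $k$ uniformly and add $\tau_j\psi_{jk}$ to the uniform density. By (7), the resulting density belongs to $\mathcal D$ and takes values in $[1/2,3/2]$. This remains true if one term is removed.

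Condition on all blocks but one, and take the density without that block's term as a reference. By Fano's inequality and (6), any rule misidentifies the chosen index with probability at least
$$1-\frac14-\frac{\log2}{\log D_j}\ge\frac14.$$
Apply this to the rule that selects the largest coefficient of $\hat f$ in the block. When it fails, some coefficient in the block has error at least $\tau_j/2$. Summing over blocks and using (4) or (5), we obtain
$$R(Q)\gtrsim\sum_{j\in\mathcal J}2^{j(r/2-1)}m_j\tau_j^r. \tag{8}$$
It remains to choose the parameters. Below, $c>0$ is a small constant.

*Dense zone.* Take the single level $j=j_\kappa^*(x)$, with $m_j=2^{j-3}$ and $\tau_j=c2^{-j(s+1/2)}$. Since $x2^{-j(2s+2\kappa)}\asymp1$, conditions (6) and (7) hold. The bound (8) is of order $2^{-jrs}\asymp\rho_\kappa(x)$.

*Sparse zone.* Take $j=j_\kappa^*(x)$, with $m_j=1$ and $\tau_j=c2^{-j(s+1/2-1/p)}$. Now $x2^{-j(2(s-1/p)+2\kappa)}\asymp\log x\asymp\log D_j$, so both conditions hold. The bound (8) is of order $2^{-jrs'}\asymp\rho_\kappa(x)$.

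The constants in these two constructions are uniform on compact sets of $s$.

*Elbow.* If $q>p$, let $\mathcal J$ consist of all poor levels in $\mathcal W(x)$. Otherwise let it consist of one of them. Take
$$\tau_j=c\,2^{(\kappa-1/2)j}\sqrt{\frac{\log x}x},\qquad m_j=\Big\lfloor|\mathcal J|^{-p/q}\,2^{-j(\kappa r-1)}\Big(\frac x{\log x}\Big)^{p/2}\Big\rfloor.$$
By the choice of $\theta_1$ and $\theta_2$, both $m_j$ and $2^j/m_j$ exceed a fixed positive power of $x$. Hence (6) holds. Since $\kappa r=p(s+\kappa)$, each entry in (7) is at most $c|\mathcal J|^{-1/q}$. Finally, (8) is of order
$$|\mathcal J|^{1-p/q}\Big(\frac{\log x}x\Big)^{(r-p)/2}\asymp\rho_\kappa(x).\qquad∎$$

## Appendix B. Non-interactive upper bounds

The rate $\rho_\kappa(x)$ equals $x^{-re_\kappa}$ times a nonnegative power of $\log x$, where
$$e_\kappa=\frac s{2s+2\kappa}\wedge\frac{s'}{2(s-1/p)+2\kappa}.$$
Under (1),
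$$e_\kappa\le\frac{\bar s}{2\bar s+2\kappa},\qquad e_1<\frac{s\wedge s'}2,\qquad2e_1>e_{1/2}. \tag{9}$$

### B.1. Proof of Proposition 1

Put $b=(1+e^{-\alpha})/2$. Relative to the product of copies of $\nu$, the conditional density of $\omega G$ is a convex combination of $1$, $b$ and $be^\alpha$. It lies in $[b,be^\alpha]$, which proves privacy. The law $\nu$ is centred and $\nu_\epsilon$ has mean $\epsilon\omega$, which proves unbiasedness.

For $|z|\le1$, the moment generating function of $\nu$ at $z$ lies between $1$ and $\exp\{2z^2/(e^\alpha+1)\}$. That of $\nu_\epsilon$ is at most $1+\epsilon\omega z+z^2$. Averaging over the selected index and over $X$ gives
$$Ee^{\langle\lambda,G\rangle}\le\exp\Big\{\frac{2\|\lambda\|_2^2}{\omega^2(e^\alpha+1)}\Big\}\Big(1+\langle\lambda,Ev(X)\rangle+\omega^{-2}\sum_k\lambda_k^2E|v_k(X)|\Big).$$
To conclude, use $1+z\le e^z$, $E|v_k(X)|\le1$ and $\omega^{-2}=4e^\alpha/\Gamma\le4+8/\Gamma$. ∎

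Suppose now that $m$ users measure a compatible family, with errors $\zeta_k$. Since $E|v_k(X)|\le M2^{-j(k)}$, Proposition 1 gives
$$Ee^{\langle\lambda,\zeta\rangle}\le\exp\Big\{\frac{B^2}m\sum_k\lambda_k^2\Big(\frac{16\cdot2^{j(k)}}\Gamma+4M\Big)\Big\}\quad\text{if all }|\lambda_k|\le\frac{m\omega}{B2^{j(k)/2}}. \tag{10}$$

### B.2. Control of the noise

Let $\xi_j=Y_j-\beta_j$. Let $\Omega_0$ be the event that each high label $j$ occurs at least $nw_j/2$ times and that the label "low" occurs at least $n/4$ times. Since $n\ge\sqrt N$, Chernoff's bound gives $P(\Omega_0^c)\le(J+1)e^{-n/(64J)}\le N^{-r}$.

**Lemma B.1.** *There is $c>0$ such that, conditionally on any labels in $\Omega_0$,*
$$E\exp\{\langle\lambda,\xi_j\rangle/\sigma_j\}\le e^{\|\lambda\|_2^2}\qquad\text{for }j<J,\ \|\lambda\|_\infty\le c\ell. \tag{11}$$
*Moreover, there is an event $\Omega\subset\Omega_0$ with $P(\Omega^c)\lesssim N^{-r}$ on which*
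$$\|\xi_j\|_\infty\le A\sigma_j\sqrt\ell\quad(j<j_0),\qquad|\xi_j|_{(m)}\le t_{jm}\quad(j_0\le j<J,\ 1\le m\le2^j).$$

*Proof.* If $j$ is high, then $\Gamma\le2^{j+1}\le\sqrt{n\Gamma}/\ell^2$. Hence $4M\le8M2^j/\Gamma$ and $e^\alpha\le\Gamma+2\lesssim n/\ell^4$. Apply (10) to $\lambda/\sigma_j$. The exponent is at most $\|\lambda\|_2^2$, and the permitted range of $\|\lambda\|_\infty$ is at least of order
$$\sigma_jnw_j\omega2^{-j/2}\asymp\sqrt{nw_je^{-\alpha}}\gtrsim\ell^{3/2}. \tag{12}$$

If $j$ is low, then $2\le2^{j_1}\le\Gamma$ and $\omega^2\ge1/8$. In terms of the errors $\zeta$ on the scaling coefficients, $\langle\lambda,\xi_j\rangle=\langle\lambda',\zeta\rangle$, where $\lambda'_l=\langle\sum_k\lambda_k\psi_{jk},\phi_{j_1l}\rangle$. We have
$$\|\lambda'\|_2=\|\lambda\|_2,\qquad\|\lambda'\|_\infty\le B^22^{(j-j_1)/2}\|\lambda\|_\infty.$$
So (10) gives (11) on a range of order $\sqrt{n2^{-j}}\ge\ell$.

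Let $d=2^j$ and $z=t_{jm}/\sigma_j\lesssim\sqrt\ell$. If $|\xi_j|_{(m)}>t_{jm}$, some signed sum of $m$ coordinates of $\xi_j/\sigma_j$ exceeds $mz$. Apply (11) with $m$ entries equal to $\pm z/2$, and take a union bound. For $j\ge j_0$, the probability is at most
$$\Big(\frac{2ed}m\Big)^me^{-mz^2/4}\le e^{-(A^2/4-2)m\log(ed/m)}\le(ed)^{-(A^2/4-2)}\le N^{-r-1}.$$
Likewise, $P(|\xi_{jk}|>A\sigma_j\sqrt\ell)\le2N^{-r-1}$. There are fewer than $N$ events to consider. ∎

### B.3. Two deterministic lemmas

**Lemma B.2.** *Let $Y=\beta+\xi\in\mathbb R^d$ and $t_m=A\sigma\sqrt{\log(ed/m)}$. Suppose that $|\xi|_{(m)}\le t_m$ for all $m$. Then the error $\delta=\hat\beta-\beta$ of the step-up rule satisfies $\|\delta\|_\infty\le5t_1$. For every $1\le u<\infty$ and every set $S$ of indices,*
$$\|\delta\|_u^u\le C_{u,A}\Big(\sigma^u|S|\log^{u/2}\frac{ed}{|S|}+\sum_{k\notin S}|\beta_k|^u\Big), \tag{13}$$
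*where the first term is zero if $S=\emptyset$.*

*Proof.* Put $\Lambda(m)=\sum_{i\le m}t_i^u$. We have $\log(ed/i)\le\log(ed/m)(1+\log(m/i))$ for $i\le m$, and $\int_0^1(1+\log(1/z))^{u/2}dz<\infty$. Hence $\Lambda(m)\le C_umt_m^u$.

A discarded coordinate of rank $m$ has $|Y_k|<4t_m$. This gives the sup-norm bound. As the ranks are distinct, the discarded coordinates in $S$ contribute at most $C_u\Lambda(|S|)$ to $\|\delta\|_u^u$. The other discarded coordinates contribute at most $\sum_{k\notin S}|\beta_k|^u$.

The $\hat m$ retained coordinates contribute at most $\Lambda(\hat m)$. If $\hat m\le4|S|$, this is at most $4\Lambda(|S|)$. Otherwise, note that fewer than $\hat m/4$ coordinates have $|\xi_k|>t_{\lceil\hat m/4\rceil}$, and that $t_{\lceil\hat m/4\rceil}\le2t_{\hat m}$. At least $\hat m/2$ retained coordinates outside $S$ therefore satisfy $|\beta_k|\ge2t_{\hat m}$. It follows that $\Lambda(\hat m)\le C_u\sum_{k\notin S}|\beta_k|^u$. ∎

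For the next lemma, fix $\kappa$ and a large $x$, and write $j^*=j^*_\kappa(x)$. Put
$$T_j=2^{\kappa j}x^{-1/2}\times\begin{cases}1+|j-j^*|,&p\ne p_\kappa,\\1,&p=p_\kappa,\end{cases}$$
$$H_j=T_j\sqrt{\log x},\qquad V_j=H_j^{r-p}2^{-jsp}c_j^p\quad(p\le p_\kappa).$$

**Lemma B.3.** *Let $f\in\mathcal D$, let $\mathcal J$ be a set of levels $j\lesssim\log x$, and let $\delta_j\in\mathbb R^{2^j}$ for $j\in\mathcal J$. Suppose that one of the following holds.*

- *(a) $p>p_\kappa$, and each $\delta_j$ satisfies (13) with $u=r$, $\beta=\beta_j$ and some $\sigma\lesssim2^{-j/2}T_j$.*
- *(b) $p\le p_\kappa$, $\|\delta_j\|_p\lesssim\|\beta_j\|_p$ and $\|\delta_j\|_\infty\lesssim2^{-j/2}H_j$.*

*Then $\|\sum_{j\in\mathcal J}\sum_k\delta_{jk}\psi_{jk}\|_r^r\lesssim\rho_\kappa(x)$.*

*Proof.* Write $g_j=|\sum_k\delta_{jk}\psi_{jk}|$.

*Dense zone.* Let $p'=p\wedge r$, and choose $\gamma$ with $\kappa/(s+\kappa)<\gamma<p'/r$. Hölder's inequality gives $\|\beta_j\|_{p'}\le L2^{-j(s+1/2-1/p')}$. We may take $\sigma=2^{-j/2}T_j$ in (13). Set
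$$S=\{k:|\beta_{jk}|>\sigma\},\qquad z=1\wedge(L2^{-js}/T_j)^{p'}.$$
Then $|S|\le2^jz$ and $\sum_{k\notin S}|\beta_{jk}|^r\le\sigma^r2^jz$. Since $b\log^{r/2}(e/b)\lesssim b^{\gamma r/p'}$ for $0<b\le1$, inequalities (13) and (4) give
$$\|g_j\|_r\lesssim T_j\big(1\wedge2^{-js}/T_j\big)^\gamma.$$
Use the bound $T_j$ for $j\le j^*$, and the bound $T_j^{1-\gamma}2^{-js\gamma}$ for $j>j^*$. Because $\kappa(1-\gamma)<s\gamma$, both decay geometrically away from $j^*$, up to a factor $1+|j-j^*|$. Their sum is of order $T_{j^*}\asymp2^{-j^*s}\asymp\rho_\kappa(x)^{1/r}$.

*Sparse zone.* By (4), $\|g_j\|_\infty\lesssim H_j$ and $\|g_j\|_p\lesssim2^{-js}c_j$. Thus $\|g_j\|_r^r\lesssim V_j$. Here $\kappa(r-p)>sp$ and $H_{j^*}\asymp2^{-j^*(s-1/p)}$. So, for any fixed $C$,
$$\sum_{j\le j^*+C}V_j^{1/r}\lesssim2^{-j^*s'}\asymp\rho_\kappa(x)^{1/r}. \tag{14}$$
For $j>j^*$, use $\|\delta_j\|_r\le\|\delta_j\|_p$. It gives $\|g_j\|_r\lesssim2^{-js'}$, and these terms sum to the same order.

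*Elbow.* Pointwise, put $F=\sum_jH_j^{r-p}g_j^p$. Then $g_j\lesssim H_j\wedge F^{1/p}H_j^{1-r/p}$. The sequence $H_j$ is geometric and $r>p$. Splitting the sum according to whether $H_j\le F^{1/r}$ gives $\sum_jg_j\lesssim F^{1/r}$. Since $\kappa(r-p)=sp$,
$$\Big\|\sum_jg_j\Big\|_r^r\lesssim\sum_{j\in\mathcal J}V_j=\Big(\frac{\log x}x\Big)^{\frac{r-p}2}\sum_{j\in\mathcal J}c_j^p\lesssim\rho_\kappa(x). \tag{15}$$
The last step uses $\sum_{j\in\mathcal J}c_j^p\le L^p|\mathcal J|^{(1-p/q)_+}$. ∎

### B.4. Proof of Proposition 2

Clipping does not increase the error, and it bounds the loss by $M^r$. By (9), each of the following three contributions to the risk is $\lesssim\rho_{1/2}(n)\vee\rho_1(N)$.

- The event $\Omega^c$ contributes $O(N^{-r})$.
- The omitted levels $j\ge J$ have $\mathbb L^r$ norm $\lesssim(\ell^2/\sqrt N)^{s\wedge s'}$.
- On $\Omega$, the error on the levels $j<j_0$ has sup norm at most a constant times
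$$\sqrt{\frac{2^{j_0}\ell}n}+\frac{2^{j_0}\ell}{\sqrt N}\ \lesssim\ n^{-\frac{2\bar s+1}{4\bar s+4}}\sqrt{\log n}+N^{-\frac{2\bar s+1}{4\bar s+4}}\,\ell.$$
Here we used $N\le n^2$. The exponent $(2\bar s+1)/(4\bar s+4)$ exceeds $\bar s/(2\bar s+1)$.

On $\Omega$, Lemma B.2 applies to every remaining level. It supplies the hypotheses of Lemma B.3; for (b), take $u=p$ and $S=\emptyset$.

For the low levels, apply Lemma B.3 with $\kappa=1/2$ and $x=n$. Their contribution is $\lesssim\rho_{1/2}(n)$.

For the high levels, apply it with $\kappa=1$. By (2), we always have $\sigma_j^2\lesssim2^j\ell/N$, which proves part 1 with $x=N/\ell$. Under the assumption of part 2, (2) gives $\sigma_j^2\lesssim2^j(1+|j-j^*_1(x)|)^2/x$, which proves part 2. ∎

**The case $\Gamma>n$.** After $\alpha$ is lowered, the effective sample size is $n^2$. By (9), $\rho_1(n^2/\log n)\lesssim\rho_{1/2}(n)$. Part 1 therefore gives, for every allocation,
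$$R(Q^a,\hat f^a)\lesssim\rho_{1/2}(n)\qquad\text{if }\Gamma>n. \tag{16}$$

## Appendix C. Proof of Theorem 4

As in (16), it suffices to treat $\Gamma\le n$. The low levels, the omitted levels and events of probability $O(N^{-r})$ are handled in Section B.4. It remains to bound the error on the high levels, where $\sigma_j^2=8C_MJ2^j/N$.

Let $\eta_{m,v}$ be the error of the measurement of $v$ in round $m$, divided by $\sigma_v$. Set it to zero if $v$ is not measured in that round. A batch has at least $n/(4J)$ users. By (10) and the computation in (12),
$$E[e^{\pm\eta_{m,v}}\mid\text{earlier rounds}]\le\exp\big(\mathbf 1\{v\text{ is measured in round }m\}\big). \tag{17}$$

Call $v$ *large* if $|\beta_v|>K\sigma_v$. A *chain* is a sequence $v_1\succ v_2\succ\dots\succ v_h$ with $h\ge1$. Let $\mathcal T$ be the deterministic set of nodes that start a chain ending at a large node. Thus $\mathcal T$ contains the large nodes, and $u\prec v\notin\mathcal T$ implies $u\notin\mathcal T$.

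The arcs of a chain starting at level $j$ form a connected set of length at most $2B2^{-j}$. Consequently, for any node $u$,
$$\text{at most }B_1:=4B+1\text{ nodes of each level start a chain ending at }u. \tag{18}$$

**Step 1: with probability at least $1-N^{-r}$, all survivors belong to $\mathcal T$.**

Suppose that a node outside $\mathcal T$ survives. By passing to finer survivors, we find a survivor $v_1\notin\mathcal T$ that is exposed after the last round.

Let $m_0=2J+1$. Let $m_1\le m_0$ be the first round at whose start $v_1$ is exposed, where the value $m_0$ refers to the final state. If $m_1>1$, some $v_2\prec v_1$ was deleted in round $m_1-1$. Let $m_2<m_1$ be its first round of exposure. Continuing in this way, we obtain a chain $v_1\succ\dots\succ v_h$ outside $\mathcal T$, with $h\le J$ and $m_h=1$.

An exposed node stays exposed until it is deleted. Hence $v_i$ is measured exactly in rounds $m_i,\dots,m_{i-1}-1$, and it survives all these rounds except possibly the last. Since $v_i$ is not large, there is a sign $\epsilon_i$ such that
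$$\epsilon_i\sum_{m=m_i}^{m_{i-1}-2}\eta_{m,v_i}\ge K(m_{i-1}-m_i-1)_+,$$
where an empty sum is zero. Summing over $i$ gives
$$\sum_{i=1}^h\epsilon_i\sum_{m=m_i}^{m_{i-1}-2}\eta_{m,v_i}\ge K(2J-h)\ge KJ. \tag{19}$$

Now fix the chain, the times and the signs. The left side of (19) contains at most one term from each round. By (17) and Markov's inequality, (19) has probability at most $e^{-(K-2)J}$.

By (18), there are at most $2^J(1+B_1)^J$ chains. There are at most $2^{2J+1}$ choices of times and $2^J$ choices of signs. Since $J\ge\ell/2$, the union bound is at most $N^{-r}$ for a suitable $K=K(B,r)$.

**Step 2: very large coefficients are rarely deleted.**

Let $z=|\beta_v|/\sigma_v\ge2K+1$, and suppose by symmetry that $\beta_v>0$. Let $k_m$ be the number of measurements of $v$ up to round $m$. By (17), the process $\exp(-\sum_{i\le m}\eta_{i,v}-k_m)$ is a nonnegative supermartingale starting at one. If $v$ is deleted in round $m$, its value is at least $\exp\{k_m(z-2K-1)\}$, with $k_m\ge1$. The maximal inequality gives
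$$P(v\text{ is deleted})\le e^{2K+1-z}.$$
Together with (11), this shows that the variables
$$W_v=\frac{|Y_v-\beta_v|}{\sigma_v}\mathbf 1_{\Omega_0}+\frac{|\beta_v|}{\sigma_v}\mathbf 1\{v\text{ is deleted}\}$$
satisfy $EW_v^r\lesssim1$, uniformly in $v$ and $f$.

**Step 3: the risk.**

We work on the intersection of $\Omega_0$ with the event of Step 1. We use the notation of Lemma B.3 with $\kappa=1$ and $x=N$.

For $v\notin\mathcal T$, the error is $-\beta_v$, and $|\beta_v|\le K\sigma_v$. By Lemma B.3(b), these nodes contribute $\lesssim\rho_1(N)$.

For $v\in\mathcal T$, the absolute error is at most $\sigma_vW_v$. Put $h_j=2^{j/2}\sigma_j\asymp2^j\sqrt{\ell/N}$. Let $U_j$ be the union of the arcs of the level-$j$ nodes of $\mathcal T$, and let $b_i$ be the number of large nodes of level $i$. By (18), the measure of $U_j$ is $\lesssim2^{-j}\sum_{i\ge j}b_i$.

Apply Minkowski's inequality at each point, and then use the geometric growth of $h_j$. This gives
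$$E\Big\|\sum_{v\in\mathcal T}\sigma_vW_v|\psi_v|\Big\|_r^r\lesssim\int\Big(\sum_jh_j\mathbf 1_{U_j}\Big)^r\lesssim\sum_jh_j^r2^{-j}\sum_{i\ge j}b_i\lesssim\sum_ib_ih_i^r2^{-i}.$$
The last step uses $r>p\ge1$. Since $b_i\le\|\beta_i\|_p^p/\sigma_i^p$,
$$b_ih_i^r2^{-i}\le h_i^{r-p}2^{-isp}c_i^p\lesssim V_i.$$

At the elbow, (15) bounds the sum by a constant times $\rho_1(N)$. In the sparse zone, $b_i=0$ as soon as $L2^{-i(s-1/p)}\le h_i$. This holds for $i>j_1^*(N)+C$ with a fixed $C$, so (14) gives the same bound. ∎

## Appendix D. Proofs of Theorems 1–3

**Proof of Theorem 1.** Lemmas A.2 and A.3 show that every SI mechanism satisfies
$$R(Q)\gtrsim\rho_{1/2}(n)\vee\rho_1(N). \tag{20}$$

Let $Q$ be non-interactive, $p=p_1$ and $x=N/\ell$. At least half of the levels in $\mathcal W(x)$ have $a_j(Q)\le2/|\mathcal W(x)|\lesssim1/\ell$. These levels are $(1,C_0x)$-poor for a fixed $C_0$. Lemma A.3 gives
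$$R(Q)\gtrsim\rho_1(N/\ell). \tag{21}$$

For the upper bounds, (16) settles the case $\Gamma>n$. Let $\Gamma\le n$. If $p\ne p_1$, take for $a$ the unit mass at $j_1^*(N)$, and apply Proposition 2(2) with $x=N$. If $p=p_1$, use Proposition 2(1) for $R^{\rm NI}$ and Theorem 4 for $R^{\rm SI}$. ∎

**Proof of Theorem 2.** Take $a=a(Q)$ from Lemma A.2. If $\Gamma>n$, combine (16) and (20). If $\Gamma\le n$ and $p=p_1$, combine Proposition 2(1) with (20) and (21).

In the remaining case, let $x$ be the largest number of the form $N2^{-i}$ in $[N/(16J),N]$ such that $Nw_{j_1^*(x)}\ge x$. By (2), it exists and $x\le N/2$. Proposition 2(2) gives
$$R(Q^a,\hat f^a)\lesssim\rho_{1/2}(n)\vee\rho_1(x).$$
The levels $j=j_1^*(x)$ and $j_1^*(2x)$ differ by at most one. By (2) and the maximality of $x$,
$$Na_j\le8Nw_j\le32Nw_{j_1^*(2x)}<64x.$$
So $j$ is $(1,64x)$-poor for $Q$, and Lemma A.3 gives $R(Q)\gtrsim\rho_1(x)$. Together with (20), this proves the theorem. ∎

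**Proof of Theorem 3.** Part 1 follows from Proposition 2(1) and (16).

For part 2, discard the at most two values of $s$ that lie at an elbow. The bound $R(Q)\gtrsim\rho_{1/2}(n)$ is then uniform on $I$, by Lemmas A.2 and A.3.

Let $x=N/\ell$. In either zone, the expression whose integer part defines $j_1^*(x)$ is monotone in $s$, with derivative of absolute value at least $c_I\ell$ on $I$. So each level equals $j_1^*(x)$ on a set of $s$ of measure at most $C_I/\ell$.

At most $\ell/C_0$ levels have $a_j(Q)>C_0/\ell$. Outside a set of $s$ of measure at most $C_I/C_0$, the level $j_1^*(x)$ is therefore $(1,C_0x)$-poor. Choose $C_0=1\vee C_I/\varepsilon$ and apply Lemma A.3. ∎

## References

1. F. Abramovich, Y. Benjamini, D. Donoho, I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34 (2006).
2. J. Acharya, C. Canonne, A. V. Singh, H. Tyagi. Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078.
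3. S. Asoodeh, H. Zhang. Contraction of locally differentially private mechanisms. arXiv:2210.13386.
4. L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory* 1 (2020).
5. C. Butucea, A. Dubois, M. Kroll, A. Saumard. Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26 (2020), 1727–1764. Presented as *Local differentiable privacy: optimal estimation and adaptation*, Leiden, June 2019.
6. C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51 (2023), 464–486.
7. T. T. Cai, A. Chakraborty, L. Vuursteen. The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337.
8. C. Canonne, A. Gentle. Locally private histograms in all privacy regimes. arXiv:2408.04888.
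9. A. Cohen, W. Dahmen, I. Daubechies, R. DeVore. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* 11 (2001).
10. G. Cormode, T. Kulkarni, D. Srivastava. Answering range queries under local differential privacy. *Proc. VLDB Endow.* 12 (2019).
11. D. Donoho, I. Johnstone, G. Kerkyacharian, D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.* 24 (1996), 508–539.
12. D. Donoho, I. Johnstone, G. Kerkyacharian, D. Picard. Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, Springer, 1997.
13. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113 (2018).
14. E. Giné, R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, 2016.
15. Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.
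16. M. Malloy, R. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60 (2014).
17. T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security Symposium*, 2017.
18. M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. arXiv:1702.00610.
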